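\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\newcommand{\EE}{\mathbb E}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Trn}{\mathrm{Trn}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Oracle Inequalities for Structural Cross-validation with Unknown Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse reduced rank regression is tuned by an information criterion or by cross-validation. She and Tran proved an oracle inequality for their predictive information criterion, and used an expectation identity for a fixed model to propose a calibrated structural cross-validation. We prove an oracle inequality for that cross-validation procedure itself. It holds for every design and for candidates computed from the same data. Its leading constant is governed by a fold leverage, and its remainder does not grow with the number of responses. With $K$ folds, a calibration constant of order $K$ is sufficient and, in general, necessary. We also allow correlated responses. A calibration based on the singular values of the residuals attains the minimax rate for each noise covariance without knowing that covariance. This rate can be smaller than the earlier one by an unbounded factor.
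\end{abstract}

\section{Background}

Consider the regression $Y=XB^*+E$, with responses $Y\in\mathbb R^{n\times m}$ and a fixed design $X\in\mathbb R^{n\times p}$ of rank $q$. When a few predictors act through a few common factors, $B^*$ is both row-sparse and of low rank \citep{BSW12,She17}. Algorithms for this model return many candidate estimates, and one of them has to be chosen. Write $M=XB^*$. For a model with $J$ predictors and rank $r$, put
\[
d=q\wedge J,\quad R=(d-r)r,\quad \IF=J\log(ep/J),\quad P_o=mr+R+\IF .
\]

The predictive information criterion (PIC) of \citet{ST19} adds a large multiple of $\sigma^2P_o$ to the residual sum of squares. Their Theorem 2 assumes sub-Gaussian noise of known scale $\sigma$. It shows that the choice $\hat B$ among nonzero, possibly random, candidates $B_l$ satisfies
\begin{equation}\label{old}
\EE\|X\hat B-M\|_F^2\lesssim\inf_l\EE\{\|XB_l-M\|_F^2+\sigma^2P_o(B_l)\}.
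\end{equation}
Their Theorem 3 gives scale-free criteria for white Gaussian noise and a parsimonious $B^*$. They also introduce structural cross-validation (SCV), which extracts factors from each candidate and cross-validates the regression on those factors. The recommended criterion is
\begin{equation}\label{white}
\CV+\frac{\Trn}{mn}(\alpha_1R+\alpha_2\IF),
\end{equation}
where $\CV$ and $\Trn$ are the $K$-fold validation error and the training error.

Two questions remain. The justification of \eqref{white} is an identity for $\EE[\CV]$ when the factors are fixed in advance. In use, the factors are computed from all the data, including the validation folds, and they range over a continuum. The identity therefore gives no risk bound for the minimizer of \eqref{white}. In addition, the criteria describe the noise by one number. For correlated responses the rate in \eqref{old} can be far too large, and the scale-free criteria can interpolate the data.

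Earlier work does not cover these questions. \citet{Gir11} and \citet{BW19} select the rank when one noise variance is unknown, the former with penalties built from Ky Fan norms. \citet{BGH14} choose among data-dependent estimators under white Gaussian noise. The multivariate square-root lasso allows an unknown covariance, and its analysis uses conditions on the design \citep{Mol22}. For cross-validation, \citet{Li87} proves asymptotic optimality over a discrete list of linear fits. Non-asymptotic results such as \citet{AL16} and \citet{CLC21} assume random sampling, and either fix the models beforehand or rerun the algorithm in each fold.

We strengthen \eqref{old} in three ways. First, we replace $\sigma^2P_o$ by the minimax rate for the actual noise covariance, and attain this rate without knowing the covariance (Theorems \ref{th:low} and \ref{th:pic}). Second, we prove the oracle inequality for calibrated SCV, including \eqref{white}, with the term $mr$ removed from the remainder. This is our main result, Theorem \ref{th:scv}. Third, we show that its calibration constant has the optimal order in $K$ (Theorem \ref{th:K}). The upper bounds hold for any fixed mean $M$, whether or not it has the form $XB^*$.

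We write $\|A\|$ for the operator norm, $\col(A)$ for the column space, and $\|A\|_{(s)}^2$ for the sum of the $s$ largest squared singular values. Projections are orthogonal. Let $\Sigma\ne0$ be an $m\times m$ positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. Put $\tau_s=\lambda_1+\dots+\lambda_s$ and $\tau=\tr\Sigma$. Two noise conditions will be used, of which the second implies the first.
\begin{itemize}
\item[(A)] $\EE\exp\langle A,E\rangle\le\exp\{\kappa^2\tr(A\Sigma A^T)/2\}$ for every $A\in\mathbb R^{n\times m}$.
\item[(B)] $E=Z\Sigma^{1/2}$, where the entries of $Z$ are independent, have unit variance, and satisfy $\EE e^{tZ_{ij}}\le e^{\kappa^2t^2/2}$ for all real $t$.
\end{itemize}
The hypothesis of \eqref{old} implies (A) with $\Sigma=\sigma^2I$ and an absolute $\kappa$. Constants $C$, and those hidden in $\lesssim$, depend only on $\kappa$. The letter $\xi$ denotes a nonnegative random variable with $\EE e^\xi\le2$ that is \emph{the same for all candidates}. Thus $\xi\le u$ with probability at least $1-2e^{-u}$. Averages of such variables have the same property, so $\xi$ may change from line to line.

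\section{Patterns and Fold Leverage}

A \emph{pattern} consists of a support $\cJ$ of size $J$ and a projection $H$ of rank $r\ge1$ with $\col(H)\subset\col(X_{\cJ})$. We denote it by $H$. Its fit is $HY$ and its loss is
\[
L(H)=\|HY-M\|_F^2 .
\]
Each selection-projection pattern of \citet{ST19} is of this kind, with $H$ the hat matrix of the extracted factors. Any $B$ with $XB\ne0$ gives a pattern through its row support and the projection onto $\col(XB)$.

Fix a partition of the rows into $K\ge2$ folds of arbitrary sizes. If the partition is drawn independently of the data, we condition on it. Let $\Pi_k$ be the coordinate projection onto fold $k$, and define
\[
D=\sum_{k=1}^K\Pi_kH\Pi_k,\qquad h=\|D\| .
\]
We call $h$ the \emph{fold leverage}. It is the largest share of its squared norm that a vector in $\col(H)$ can place in one fold. The $K$ training regressions are non-degenerate exactly when $h<1$, and only such patterns are cross-validated.

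Let $e=(I-H)Y$, so that $\Trn=\|e\|_F^2$. Let $H_{-k}$ be the projection onto $\col((I-\Pi_k)H)$. The first identity below is the classical deletion formula \citep{CW82}.

\begin{lemma}\label{le:det}
Suppose $h<1$, and put $\Omega=\langle e,D(I-D)^{-1}e\rangle$. Then $\CV=\|(I-D)^{-1}e\|_F^2$ and
\begin{equation}\label{sand}
\Trn+2\Omega\le\CV\le\Trn+\frac{2-h}{1-h}\,\Omega .
\end{equation}
Moreover, $\Omega=\sum_k\langle Y,G_kY\rangle$, where
\begin{equation}\label{Gk}
G_k=H_{-k}-H+H\Pi_k+\Pi_kH-H\Pi_kH
\end{equation}
satisfies $0\preceq G_k\preceq I$ and $\sum_k\tr G_k=r$.
\end{lemma}

The quadratic form $\CV$ can blow up as $h\to1$. The matrices $G_k$ stay bounded and have total trace $r$ for every design. This is why we need no condition on the patterns that compete with the best one.

\section{In-sample Penalty for Correlated Responses}

The complexity that replaces $\sigma^2P_o$ is
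\begin{equation}\label{P}
P(J,r;\Sigma)=r\tau+d\tau_r+\lambda_1\IF .
\end{equation}
Its three terms are the costs of estimating the coefficients of $r$ given factors, of finding those factors, and of selecting the predictors. We write $P(B;\Sigma)$ when $J$ is the number of nonzero rows of $B$ and $r=\rank(XB)$. Then $P(B;\Sigma)\le2\lambda_1P_o(B)$. The left side stays bounded as $m$ grows if $\tau$ does.

\begin{theorem}\label{th:low}
Let the rows of $E$ be i.i.d.\ $N(0,\Sigma)$ and let $1\le r\le d\wedge m$. Let $\mathcal R$ be the minimax value of $\EE\|\hat M-XB^*\|_F^2$ over all $B^*$ with at most $J$ nonzero rows and rank at most $r$, with $\Sigma$ known. For every design, $\mathcal R\ge(r\tau+d\tau_r)/2$. Suppose also that $J\le p/2$ and that $\gamma_-\|\beta\|_2^2\le\|X\beta\|_2^2\le\gamma_+\|\beta\|_2^2$ for all $2J$-sparse $\beta$. Then
\[
\mathcal R\gtrsim(\gamma_-/\gamma_+)\,P(J,r;\Sigma).
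\]
\end{theorem}

\begin{theorem}\label{th:pic}
Let $0<\varepsilon<1$. In each part, $\hat B$ and $B$ are any nonzero matrices, possibly random, such that the criterion at $\hat B$ is at most the criterion at $B$.

(i) Assume (A). Use the criterion $\|Y-XB\|_F^2+\mathrm{pen}(B)$, where $\mathrm{pen}\ge\alpha P(\cdot\,;\Sigma)$ and $\alpha\ge C/\varepsilon$. Then
\[
\|X\hat B-M\|_F^2\le(1+\varepsilon)\|XB-M\|_F^2+C\,\mathrm{pen}(B)+C\alpha\lambda_1\xi .
\]

(ii) Assume (B), and let $\alpha\ge C/\varepsilon^2$. Among matrices with $\theta(B):=\alpha\IF/n\le1$, use the criterion
\[
\|Y-XB\|_F^2+\alpha P(B;\hat\Sigma_B),\qquad \hat\Sigma_B=(Y-XB)^T(Y-XB)/n .
\]
Then
\[
\|X\hat B-M\|_F^2\le\{1+\varepsilon+C\theta(B)\}\|XB-M\|_F^2+C\alpha\{P(B;\Sigma)+\lambda_1\xi\}.
\]
\end{theorem}

Part (i) contains \eqref{old}: take $\Sigma=\sigma^2I$ and then take expectations. Part (ii) needs no information about $\Sigma$. It allows any $m$, even when $\hat\Sigma_B$ is inconsistent.

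To see the gain, take $X=I_n$ and $m=n$, with Gaussian noise. Let $\Sigma$ and $B^*$ each have one nonzero entry, equal to one, in position $(1,1)$. Then $P_o(B^*)\ge n$, while $P(B^*;\Sigma)=2+\log(en)$. The candidate $B=Y$ has rank one, zero residual and $P_o<3n$. For large $n$, all four scale-free forms of PIC select it and have risk $n$. Whenever $B^*$ is a candidate, the criterion in (ii) has risk $O(\log n)$.

Part (ii) requires $\IF\lesssim n$, whereas $P_o\lesssim mn$ is enough for white noise. A restriction of this kind is already unavoidable for one response with unknown variance \citep{Ver12}. A rank-one $\Sigma$ embeds that problem for every $m$.

\section{Oracle Inequalities for Calibrated Cross-validation}

Cross-validation accounts for the term $r\tau$ in \eqref{P} by itself. What it misses is the cost of searching over patterns, which is
\[
W(H;\Sigma)=d\tau_\rho+\lambda_1\IF,\qquad\rho=r\wedge(d-r).
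\]
We abbreviate this to $W$. Since $d\rho\le2R$, we have $W\le\lambda_1(2R+\IF)$, whatever the value of $m$. The next theorem is a uniform counterpart of the expectation identity in \citet[Theorem 4]{ST19}.

\begin{theorem}\label{th:unif}
Assume (B). Let $0<\varepsilon<1$ and $C_1=CK/\varepsilon$. Simultaneously for all patterns with $h<1$,
\begin{align*}
\CV-\|E\|_F^2&\ge(1-\varepsilon)L(H)-C_1(W+\lambda_1\xi),\\
\CV-\|E\|_F^2&\le(1-h)^{-2}\{(1+\varepsilon)L(H)+C_1(W+\lambda_1\xi)\}.
\end{align*}
For the patterns with $h\le h_0<1$, both bounds also hold with a constant $C_1$ that depends only on $(\kappa,\varepsilon,h_0)$, for every $2\le K\le n$.
\end{theorem}

This suggests the \emph{spectral calibration}
\begin{equation}\label{spec}
\CV+\alpha W(H;e^Te/n)=\CV+\frac{\alpha}{n}\bigl\{d\|e\|_{(\rho)}^2+\IF\,\|e\|^2\bigr\}.
\end{equation}
We treat \eqref{white} and \eqref{spec} together, with the following notation.
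\begin{center}
\begin{tabular}{llll}
\hline
Criterion & Covariance & $\Lambda(H)$ & $\theta(H)$\\
\hline
\eqref{white} & $\sigma^2I$, $\sigma$ unknown & $\sigma^2(\alpha_1R+\alpha_2\IF)$ & $(\alpha_1R+\alpha_2\IF)/(mn)$\\
\eqref{spec} & any unknown $\Sigma$ & $\alpha W(H;\Sigma)$ & $\alpha\IF/n$\\
\hline
\end{tabular}
\end{center}
For \eqref{white}, set $\alpha=\alpha_1\wedge\alpha_2$. A pattern is \emph{admissible} if $h<1$ and $\theta\le1$. Both conditions can be checked from the data.

\begin{theorem}\label{th:scv}
Assume (B), with a criterion and covariance from the table. Let $0<\varepsilon<1$ and $\alpha\ge CK/\varepsilon^2$. Let $\hat H$ and $H$ be admissible patterns, depending on the data in any way, such that the criterion at $\hat H$ is at most the criterion at $H$. Then, for every design,
\begin{equation}\label{main}
L(\hat H)\le\frac{\{1+\varepsilon+C\theta(H)\}L(H)+C\Lambda(H)+C\alpha\lambda_1\xi}{\{1-h(H)\}^2}.
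\end{equation}
If only patterns with $h\le h_0<1$ are compared, it suffices that $\alpha$ exceed a constant depending only on $(\kappa,\varepsilon,h_0)$. This covers every $K$, including leave-one-out.
\end{theorem}

The bound involves only the leverage of the benchmark $H$. For white noise, $L(H)$ is at least about $\sigma^2mr$ when $R+\IF=o(mr)$. In that regime, for fixed calibration constants, $\theta(H)$ and the remainder are negligible. The selected loss is then asymptotically at most $(1+\varepsilon)(1-h)^{-2}$ times the benchmark loss. In all regimes we obtain a bound of the form \eqref{old}.

\begin{corollary}\label{co}
Let $B_1,B_2,\dots$ be possibly random matrices whose patterns are admissible, with fold leverages $h_l$. In the setting of Theorem \ref{th:scv}, let $\hat H$ minimize the criterion over these patterns. Then
\[
\EE\|\hat HY-M\|_F^2\lesssim\bar\alpha\,\EE\inf_{l:\,h_l\le3/4}\{\|XB_l-M\|_F^2+P(B_l;\Sigma)\},
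\]
where $\bar\alpha=\alpha_1\vee\alpha_2$ for \eqref{white} and $\bar\alpha=\alpha$ for \eqref{spec}.
\end{corollary}

The leverage condition concerns only the $r$ factors of the benchmark. Suppose the rows of $X$ are i.i.d.\ centered Gaussian, the folds are equal, $K$ is fixed and $r/n\to0$. The whitened factors of a fixed $B^*$ then form a standard Gaussian matrix, so $h\to1/K$ in probability. With Gaussian noise, the same can be arranged for any design. One premultiplies $X$ and $Y$ by an independent uniform orthogonal matrix, which changes neither the model nor the loss. Rotating the rows is the idea behind generalized cross-validation \citep{GHW79}.

Without a cap on the leverage, the linear growth in $K$ cannot be reduced.

\begin{theorem}\label{th:K}
Fix $K\ge2$, $0\le\alpha_1<K$ and $\alpha_2\ge0$. There is a sequence of problems with i.i.d.\ $N(0,1)$ errors and two admissible patterns with the following properties. One pattern is that of $B^*$ and has $h=1/K$. The minimizer $\hat H$ of \eqref{white} satisfies $L(\hat H)/P_o(B^*)\to\infty$ in probability.
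\end{theorem}

For $K=5$, \citet{ST19} recommend $\alpha_1=4.6$ on the basis of simulations. Theorem \ref{th:K} shows that this value gives no guarantee over all designs.

\section{Discussion}

Calibrated SCV remains valid when its patterns are fitted on the validation data. The calibration needs to cover only the search over supports and factor spaces. For correlated responses, the cost of this search is set by the leading eigenvalues of $\Sigma$, and their average can understate it badly.

We have determined the order of the calibration constants but not their best numerical values. The results for unknown noise use (B), so they require independent rows with a common covariance. Dependence between rows is covered only by Theorem \ref{th:pic}(i). Finally, our bounds concern the choice among given candidates, and say nothing about the cost of computing good ones.

\appendix

\section{Proof of Lemma \ref{le:det}}

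Let $F_k$ contain the fitted values, on all $n$ rows, of the regression trained without fold $k$. Put $U_k=\Pi_k(Y-F_k)$. By the normal equations, $Y-U_k-F_k=(I-\Pi_k)(Y-F_k)$ is orthogonal to $\col(H)$. It therefore equals $(I-H)(Y-U_k)$. Multiplying by $\Pi_k$ gives $\Pi_ke=(I-D)U_k$, and summing over $k$ gives the formula for $\CV$. Inequality \eqref{sand} follows from
\[
\frac1{(1-x)^2}-1=\frac{x}{1-x}\cdot\frac{2-x}{1-x},\qquad0\le x\le h .
\]

Let $Q_k$ consist of the columns of $I-H$ in fold $k$, and let $H_{kk}$ be the corresponding diagonal block of $H$. Then $Q_k^TQ_k=I-H_{kk}$. Hence $\Omega=\sum_k\langle Y,G_kY\rangle$ with
\[
G_k=Q_k(Q_k^TQ_k)^{-1}Q_k^T-Q_kQ_k^T .
\]
By the singular value decomposition of $Q_k$, the nonzero eigenvalues of $G_k$ are those of $H_{kk}$. So $0\preceq G_k\preceq I$ and $\sum_k\tr G_k=r$. The space $\col(H)+\col(\Pi_k)$ has the two orthogonal decompositions $\col(H)\oplus\col(Q_k)$ and $\col(\Pi_k)\oplus\col(H_{-k})$. The first term of $G_k$ is therefore $\Pi_k+H_{-k}-H$. Since $Q_kQ_k^T=(I-H)\Pi_k(I-H)$, we obtain \eqref{Gk}.

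\section{Proof of Theorem \ref{th:low}}

Let $\cL$ be the span of $d$ independent columns of $X$. The set of possible means contains two linear spaces. One consists of all matrices with columns in a fixed $r$-dimensional subspace of $\cL$. The other consists of all matrices with columns in $\cL$ and rows in a leading $r$-dimensional eigenspace of $\Sigma$. Both spaces are invariant under the noise covariance. The minimax risk on each is therefore the trace of the covariance on that space, namely $r\tau$ and $d\tau_r$. This proves the first claim.

Next let $B^*=\beta v^T$, where $v$ is a leading unit eigenvector of $\Sigma$. By \citet[Lemma A.3]{RT11}, there is a set of $J$-sparse binary vectors with log-cardinality at least $c\,\IF$ and pairwise Hamming distances at least $cJ$, for an absolute $c>0$. Let $\beta$ range over these vectors multiplied by $\delta$, where $\delta^2=c'\lambda_1\IF/(\gamma_+J)$. The Kullback--Leibler divergences are at most $c'\IF$. The squared distances between the means are at least $cc'(\gamma_-/\gamma_+)\lambda_1\IF$. For a small absolute $c'$, the testing lower bounds in \citet[Chapter 2]{Tsy09} give $\mathcal R\gtrsim(\gamma_-/\gamma_+)\lambda_1\IF$. Together with the first claim, this proves the second.

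\section{Uniform Concentration Bounds}\label{ap:conc}

Let $V$ be a projection that commutes with $\Sigma$, and put $\nu=\|V\Sigma\|$. We use two known inequalities for fixed matrices $U$ and $A$. Each holds with probability at least $1-2e^{-t}$. Under (A), the bound of \citet{HKZ12} gives
\begin{equation}\label{hkz}
\|UEV\|_F^2\lesssim\|U\|_F^2\tr(V\Sigma)+\|U\|^2\nu t .
\end{equation}
Under (B), the Hanson--Wright inequality \citep{RV13}, applied to the matrix $(V\Sigma)\otimes A$, gives
\begin{equation}\label{hw}
|\langle A,EVE^T-\tr(V\Sigma)I\rangle|\lesssim\|A\|_F\sqrt{\tau\nu t}+\|A\|\nu t .
\end{equation}
Given $s$, let $V_1$ project onto a leading eigenspace of $\Sigma$ of dimension $s\wedge m$, and let $V_2=I-V_1$. Note that $s\lambda_{s+1}\le\tau_s$.

\begin{lemma}\label{le:kf}
Assume (A), and let $\Pi$ be a fixed projection of rank at most $a$. With probability at least $1-Ce^{-t}$,
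\[
\|\Pi E\|_{(s)}^2\lesssim s\tau+a\tau_s+\lambda_1t .
\]
\end{lemma}

\begin{proof}
By \eqref{hkz}, $\|\Pi EV_1\|_F^2\lesssim a\tau_s+\lambda_1t$. Next, $\|\Pi EV_2\|_{(s)}$ is the maximum of $\|UEV_2\|_F$ over $s\times n$ matrices with $U=U\Pi$ and $\|U\|\le1$. This ball has a $1/2$-net of size at most $5^{sa}$, and the maximum is at most twice the maximum over the net. By \eqref{hkz} and a union bound, $\|\Pi EV_2\|_{(s)}^2\lesssim s\tau+\lambda_{s+1}(sa+t)$. The triangle inequality finishes the proof.
\end{proof}

The next lemma is the reason that $m$ is absent from the remainder in \eqref{main}.

\begin{lemma}\label{le:fam}
Assume (B). Let $\cA$ be a fixed family of symmetric $n\times n$ matrices of norm at most one. Suppose that the difference of any two members has rank at most $s$, and has its columns in one fixed space of dimension at most $a$. Put $w=a\tau_s+\lambda_1t$. With probability at least $1-Ce^{-t}$, every $A\in\cA$ satisfies
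\begin{align}
|\langle E,AM\rangle|&\lesssim\|AM\|_F\sqrt w,\label{lin}\\
|\langle A,EE^T-\tau I\rangle|&\lesssim\|A\|_F\sqrt{\tau w}+w .\label{quad}
\end{align}
\end{lemma}

\begin{proof}
We may take $\cA$ closed and $s\le a$. Let $\Pi$ project onto the fixed space. By symmetry, every difference $\Delta$ of two members equals $\Pi\Delta\Pi$.

For \eqref{lin}, let $A_0$ minimize $\|AM\|_F$ over $\cA$, and put $\Delta=A-A_0$. By (A), $|\langle E,A_0M\rangle|\lesssim\|A_0M\|_F\sqrt{\lambda_1t}$. Let $Q$ project onto the row space of $\Pi M$. This is a fixed projection of rank at most $a$. The matrix $\Delta M=\Pi\Delta MQ$ has rank at most $s$, so
\[
|\langle E,\Delta M\rangle|\le\|\Pi EQ\|_{(s)}\|\Delta M\|_F\le2\|\Pi EQ\|_{(s)}\|AM\|_F .
\]
The noise $EQ$ satisfies (A) with $Q\Sigma Q$. The eigenvalues of this matrix are dominated by those of $\Sigma$, and its trace is at most $\tau_a$. Since $s\tau_a\le a\tau_s$, Lemma \ref{le:kf} gives $\|\Pi EQ\|_{(s)}^2\lesssim w$. This proves \eqref{lin}.

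For \eqref{quad}, let $A_0$ instead minimize $\|A\|_F$. Inequality \eqref{hw} handles $A_0$. It remains to treat $\Delta=A-A_0$, which has $\|\Delta\|\le2$ and $\|\Delta\|_F\le2\|A\|_F$. Write $\Gamma_i=EV_iE^T-\tr(V_i\Sigma)I$. By \eqref{hkz},
\[
|\langle\Delta,\Gamma_1\rangle|\le2\|\Pi EV_1\|_F^2+2a\tau_s\lesssim w .
\]

If $s=0$ or $\lambda_{s+1}=0$, then $\langle\Delta,\Gamma_2\rangle=0$ and we are done. Otherwise put $u=t+s(2a+1)\log25$ and define the orthogonally invariant norm
\[
\phi(\Delta)=\|\Delta\|_F\sqrt{\tau\lambda_{s+1}u}+\|\Delta\|\lambda_{s+1}u .
\]
Let $\mathcal B$ be the set of all $\Delta=\Pi\Delta\Pi$, not necessarily symmetric, with rank at most $s$ and $\phi(\Delta)\le1$. We adapt the net of \citet{CP11}. Write $\Delta=U_1\,\mathrm{diag}(x)\,U_2^T$ by the singular value decomposition. Approximate $U_1$ and $U_2$ from a $1/12$-net of the operator-norm unit ball of $n\times s$ matrices with columns in $\col(\Pi)$. Approximate $x$ from a $1/12$-net of the unit ball of the norm that $\phi$ induces on $\mathbb R^s$. This gives a $1/4$-net of $\mathcal B$ for $\phi$, contained in $\mathcal B$, of size at most $25^{s(2a+1)}$.

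A difference of two elements of $\mathcal B$ splits, by its singular value decomposition, into two matrices of rank at most $s$ and no larger $\phi$. The supremum of $|\langle\Delta,\Gamma_2\rangle|$ over $\mathcal B$ is therefore at most twice its maximum over the net. By \eqref{hw} at level $u$, that maximum is at most $C$ with probability at least $1-2e^{-t}$. Hence $|\langle\Delta,\Gamma_2\rangle|\lesssim\phi(\Delta)$. Finally $\lambda_{s+1}u\lesssim w$, which proves \eqref{quad}.
\end{proof}

We apply these lemmas for a fixed pair $(\cJ,r)$ and then take a weighted union bound, as in \citet{BM01}, with $t=2\IF+u$. There are at most $e^{\IF}$ supports of size $J$, and $r\le J\le\IF$. The total failure probability is thus at most $Ce^{-u}\sum_J(J+1)e^{-J}\lesssim e^{-u}$. Since this holds for each $u>0$, an additive term $\lambda_1u$ in the resulting uniform inequality can be replaced by $C\lambda_1\xi$.

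\section{Proof of Theorem \ref{th:unif}}

For a pattern $H$, put
\[
b=\|(I-H)M\|_F,\qquad\bar L=b^2+r\tau,\qquad W^+=W+\lambda_1\xi .
\]
For a symmetric matrix $A$, let $\mu(A)=\langle M,AM\rangle+\tau\tr A$. Then
\begin{equation}\label{cent}
\langle Y,AY\rangle-\mu(A)=2\langle E,AM\rangle+\langle A,EE^T-\tau I\rangle .
\end{equation}
Fix $(\cJ,r)$ and let $\cL=\col(X_{\cJ})$. Two projections of rank $r$ inside a space of dimension at most $d$ differ by a matrix of rank at most $2r$. Passing to their complements in that space gives the bound $2(d-r)$. So the rank of the difference is at most $2\rho$. We also use $\tau_{j\rho}\le j\tau_\rho$ for integers $j\ge1$.

\emph{Training error and loss.} We have $L(H)=b^2+\|HE\|_F^2$ and
\[
\Trn-\|E\|_F^2=b^2+2\langle E,(I-H)M\rangle-\|HE\|_F^2 .
\]
Apply \eqref{lin} to the family $\{I-H\}$ and \eqref{quad} to the family $\{H\}$, with $s=2\rho$ and $a=d$. The union bound and Young's inequality give, for all patterns,
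\begin{equation}\label{trn}
|L(H)-\bar L|+\bigl|\Trn-\|E\|_F^2-b^2+r\tau\bigr|\le\varepsilon\bar L+CW^+/\varepsilon .
\end{equation}

\emph{The term $\Omega$ without a leverage cap.} Let $\bar\Omega=\sum_k\mu(G_k)$. Lemma \ref{le:det}, applied with $M$ in place of $Y$, gives
\begin{equation}\label{mean}
r\tau\le\bar\Omega\le r\tau+\frac{h}{1-h}\,b^2 .
\end{equation}
Fix $k$ and let $H$ vary. By \eqref{Gk}, the columns of $G_k$ lie in $\cL+\Pi_k\cL$, which has dimension at most $2d$. Since $h<1$, the matrix $H_{-k}$ is a projection of rank $r$ inside $(I-\Pi_k)\cL$. Counting terms in \eqref{Gk}, two values of $G_k$ differ by a matrix of rank at most $12\rho$. Also $\|G_kM\|_F^2+\tau\|G_k\|_F^2\le\mu(G_k)$, because $0\preceq G_k\preceq I$. By \eqref{cent}, Lemma \ref{le:fam} and the union bound,
\[
|\langle Y,G_kY\rangle-\mu(G_k)|\le\varepsilon\mu(G_k)+C(W+\lambda_1\xi_k)/\varepsilon
\]
for all patterns with $h<1$, where $\EE e^{\xi_k}\le2$. Sum over $k$, and let $\xi$ be the average of the $\xi_k$. With $C_1=CK/\varepsilon$, we obtain in particular
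\begin{equation}\label{omega}
|\Omega-\bar\Omega|\le\varepsilon(\bar\Omega+b^2)+C_1W^+ .
\end{equation}

\emph{The term $\Omega$ when $h\le h_0$.} We prove \eqref{omega} again, with $C_1$ free of $K$. Let $T_1,T_2,\dots$ be independent copies of $\sum_k\pm\Pi_k$, with independent uniform signs. The mean of $T_iHT_i$ is $D$. Hence $S_j=(I-H)D^j(I-H)$ is the mean of the symmetric part $A_H$ of
\[
(I-H)(T_1HT_1)\cdots(T_jHT_j)(I-H).
\]
Fix the signs. Then $\|A_H\|\le1$, $\|A_H\|_F^2\le r$ and $\|A_HM\|_F\le b$. The columns of $A_H$ lie in $\cL+T_1\cL+T_j\cL$, which has dimension at most $3d$. Replacing the $j+2$ occurrences of $H$ one at a time shows that $\rank(A_H-A_{H'})\le4(j+2)\rho$. So Lemma \ref{le:fam} applies to the family $\{A_H\}$.

Choose $N$ with $h_0^N\le\varepsilon/4$, and put $S=S_1+\dots+S_N$. Apply Lemma \ref{le:fam} and the union bound for each $j\le N$ and each choice of signs. Then average over the signs, which preserves $\EE e^\xi\le2$ by Jensen's inequality. This gives, for all patterns,
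\[
|\langle Y,SY\rangle-\mu(S)|\le\varepsilon\bar L/4+C(\kappa,\varepsilon,N)W^+ .
\]
Since $\sum_{j\le N}x^j=(1-x^N)x/(1-x)$, we have $S\preceq\sum_kG_k\preceq(1-\varepsilon/4)^{-1}S$ when $h\le h_0$. Therefore
\[
|\Omega-\bar\Omega|\le\varepsilon\bar\Omega/2+\varepsilon\bar L/2+2C(\kappa,\varepsilon,N)W^+ .
\]
As $\bar L\le\bar\Omega+b^2$, inequality \eqref{omega} follows.

\emph{Conclusion.} In either case we may assume $C_1\ge C/\varepsilon$. By \eqref{sand} and \eqref{trn}--\eqref{omega},
\begin{align*}
\CV-\|E\|_F^2&\ge(1-2\varepsilon)b^2-r\tau+(2-2\varepsilon)\bar\Omega-\varepsilon\bar L-3C_1W^+\\
&\ge(1-3\varepsilon)\bar L-3C_1W^+ .
\end{align*}
For the other direction, \eqref{mean} gives
\[
b^2-r\tau+\frac{2-h}{1-h}\bar\Omega\le\frac{b^2}{(1-h)^2}+\frac{r\tau}{1-h},
\qquad\bar\Omega+b^2\le\frac{\bar L}{1-h}.
\]
Hence $\CV-\|E\|_F^2\le(1-h)^{-2}\{(1+3\varepsilon)\bar L+3C_1W^+\}$. Use \eqref{trn} to replace $\bar L$ by $L(H)$, and replace $\varepsilon$ by a small multiple of itself.

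\section{Proofs of Theorems \ref{th:pic} and \ref{th:scv} and Corollary \ref{co}}

We work with a small $\varepsilon$ and rescale it by a constant at the end.

\emph{Known covariance.} Fix $(\cJ,r)$. Let $M_0$ be a best approximation of $M$ among matrices of rank at most $r$ with columns in $\col(X_{\cJ})$. If $XB$ is such a matrix, then $\|M_0-M\|_F\le\|XB-M\|_F$. Also $XB-M_0$ has rank at most $2r$ and Frobenius norm at most $2\|XB-M\|_F$. Apply (A) to the fixed matrix $M_0-M$, and Lemma \ref{le:kf} with $s=2r$ and $a=d$. With probability at least $1-Ce^{-t}$, for all such $B$,
\[
|\langle E,XB-M\rangle|\lesssim\|XB-M\|_F(r\tau+d\tau_r+\lambda_1t)^{1/2}.
\]
Write $L=\|XB-M\|_F^2$. The union bound gives, for all nonzero $B$,
\begin{equation}\label{rss}
\bigl|\|Y-XB\|_F^2-\|E\|_F^2-L\bigr|\le\varepsilon L+C\{P(B;\Sigma)+\lambda_1\xi\}/\varepsilon .
\end{equation}
Use \eqref{rss} at $\hat B$ and at $B$. For $\alpha\ge C/\varepsilon$, the penalty at $\hat B$ absorbs $CP(\hat B;\Sigma)/\varepsilon$. This proves Theorem \ref{th:pic}(i).

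\emph{Estimated penalties.} The penalties in Theorem \ref{th:pic}(ii), \eqref{spec} and \eqref{white} are the values at the residual matrix of, respectively,
\begin{align*}
\psi(A)&=\alpha\{r\|A\|_F^2+d\|A\|_{(r)}^2+\IF\|A\|^2\}/n,\\
\psi(A)&=\alpha\{d\|A\|_{(\rho)}^2+\IF\|A\|^2\}/n,\\
\psi(A)&=\theta\|A\|_F^2 .
\end{align*}
In the first case put $\Lambda=\alpha P(B;\Sigma)$. In each case $\sqrt\psi$ is a norm. Also $\psi(A)\le3\theta\|A\|_F^2$, because $r\le d\le\IF$.

By \eqref{hw} with $A=V=I$,
\[
n\tau/2-C\lambda_1\xi\le\|E\|_F^2\le2n\tau+C\lambda_1\xi .
\]
Next, $\|E\|_{(s)}\ge\|EV_1\|_F$. Apply \eqref{hw} with $A=I$ and $V=V_1$, and Lemma \ref{le:kf} with $\Pi=I$, both at level $t=s+u$. A union bound over $s\ge1$ gives
\[
n\tau_s/2-C\lambda_1(s+\xi)\le\|E\|_{(s)}^2\le C(n\tau_s+s\tau+\lambda_1\xi).
\]
Substitute these bounds in $\psi(E)$ and use $\theta\le1$. In all three cases,
\[
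\Lambda/2-C\lambda_1(\IF+\xi)\le\psi(E)\le C(\Lambda+\theta r\tau+\lambda_1\xi).
\]
Since $\Lambda\ge\alpha\lambda_1\IF$, the left side is at least $\Lambda/4-C\lambda_1\xi$ once $\alpha\ge4C$.

A fit $F$ with loss $L=\|F-M\|_F^2$ has residual $E-(F-M)$. We have $(x-y)^2\ge\varepsilon x^2-2\varepsilon y^2$ for $\varepsilon\le1/2$. The triangle inequality for $\sqrt\psi$ therefore yields
\begin{equation}\label{cal}
\varepsilon\Lambda/4-6\varepsilon L-C\lambda_1\xi\le\psi(Y-F)\le C\{\Lambda+\theta(L+r\tau)+\lambda_1\xi\}.
\end{equation}

\emph{Theorem \ref{th:pic}(ii).} Use the lower bounds in \eqref{rss} and \eqref{cal} at $\hat B$, and the upper bounds at $B$. For $\alpha\ge4C/\varepsilon^2$, the term $\varepsilon\Lambda(\hat B)/4$ absorbs $CP(\hat B;\Sigma)/\varepsilon$. At $B$ we have $\theta r\tau\le\Lambda$. Thus
\[
(1-7\varepsilon)\|X\hat B-M\|_F^2\le\{1+\varepsilon+C\theta(B)\}\|XB-M\|_F^2+C\Lambda(B)+C\alpha\lambda_1\xi .
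\]

\emph{Theorem \ref{th:scv}.} For both criteria, $\Lambda\ge\alpha W/2$. Take $\alpha\ge8C_1/\varepsilon$, with $C_1$ from either case of Theorem \ref{th:unif}. Then $\varepsilon\Lambda/4\ge C_1W$. By Theorem \ref{th:unif} and \eqref{cal}, the criterion at $\hat H$ is at least
\[
\|E\|_F^2+(1-7\varepsilon)L(\hat H)-C\alpha\lambda_1\xi .
\]
Inequality \eqref{trn} with $\varepsilon=1/2$ gives $r\tau\le2L(H)+CW^+$. So the criterion at $H$ is at most
\[
\|E\|_F^2+\{1-h(H)\}^{-2}\bigl[\{1+\varepsilon+C\theta(H)\}L(H)+C\Lambda(H)+C\alpha\lambda_1\xi\bigr].
\]
Comparing the two displays proves \eqref{main}.

\emph{Corollary \ref{co}.} The pattern $H_l$ of $B_l$ satisfies $b\le\|XB_l-M\|_F$, $r\tau+W\le P(B_l;\Sigma)$ and $\Lambda\le\bar\alpha P(B_l;\Sigma)$. By \eqref{trn},
\[
L(H_l)\lesssim\|XB_l-M\|_F^2+P(B_l;\Sigma)+\lambda_1\xi .
\]
Insert this in \eqref{main}, minimize over $l$ with $h_l\le3/4$, and take expectations. The term $\lambda_1\EE\xi$ is absorbed because $P(B_l;\Sigma)\ge\lambda_1$.

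\section{Proof of Theorem \ref{th:K}}

Choose $\eta\in(0,1)$ with $\alpha_1\{1+\eta(K-1)\}<K$, and let the integer $t$ tend to infinity. Take $K$ folds of size $t^2$, and a set $\mathcal I$ containing $t$ rows from each fold. Put
\[
X=\bigl[n^{-1/2}\mathbf 1,\ I_{\mathcal I}\bigr],\qquad r=\lfloor(1-\eta)(K-1)t\rfloor,\qquad m=r+1,
\]
where $I_{\mathcal I}$ consists of the columns of $I_n$ indexed by $\mathcal I$. Let $B^*$ have one nonzero entry, equal to one, in position $(1,m)$. Its pattern projects onto the constant vector and has $h=1/K$. Also $P_o(B^*)=O(t)$. The value of \eqref{white} at this pattern is at least $\Trn=\|Y\|_F^2-O_P(t)$.

Let $G$ be the block of $Y$ in rows $\mathcal I$ and the first $r$ columns. It is a standard Gaussian $Kt\times r$ matrix. The second candidate has coefficient block $G$ on the indicator predictors and the first $r$ responses, and is zero elsewhere. Its factors equal $G$ on $\mathcal I$ and vanish on the other rows. It has $J=d=Kt$, $R=(Kt-r)r$ and $\IF=O(t)$. Since $mn$ is of order $t^3$, both patterns have $\theta\to0$.

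The singular values of an $a\times r$ standard Gaussian matrix lie between $\sqrt a-\sqrt r-u$ and $\sqrt a+\sqrt r+u$ with probability at least $1-2e^{-u^2/2}$ \citep{DS01}. Thus $\|G\|=O_P(\sqrt t)$. Each training part of $G$ has full column rank almost surely, so the second pattern is admissible. With probability tending to one, the smallest singular value of each training part is also of order $\sqrt t$.

On $\mathcal I$, the second pattern predicts the first $r$ responses exactly in every fold. For the last response $y$, the singular value bounds show that its squared validation error on $\mathcal I$ is $O_P(\|y_{\mathcal I}\|_2^2)=O_P(t)$. All other rows are predicted by zero. Hence $\CV=\|Y\|_F^2-\|G\|_F^2+O_P(t)$. Also $\Trn/(mn)\le1+o_P(1)$. The value of \eqref{white} at the second pattern is therefore at most
\[
\|Y\|_F^2-rt\bigl[K-\alpha_1\{1+\eta(K-1)\}\bigr]+o_P(t^2).
\]
So this pattern is selected with probability tending to one. Its loss is at least $\|G\|_F^2$, which is of order $t^2$, while $P_o(B^*)=O(t)$.

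\end{document}
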